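\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\var}{\operatorname{var}}
\allowdisplaybreaks

\title{The Cost of a Common Reference Distribution for Longitudinal Surrogate Markers with Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportion of a treatment effect explained by a longitudinal surrogate is defined by standardizing both arms to one reference distribution for the surrogate. We ask which references remain usable when there are many visits and subjects leave the risk set between them. We assume that each arm has probability at least $\delta$ among at-risk subjects with a given history, and that the probability of remaining uncensored is bounded below. For the reference of Agniel and Parast, which pools the survivors at each visit, the worst-case efficiency bound of the residual treatment effect stays bounded in the number of visits if and only if $\delta\ge(\sqrt{17}-1)/8\approx0.39$. Below this threshold it grows exponentially. We then construct a tilted reference, which depends on $\delta$ and defines a new estimand, whose efficiency bound stays bounded for every $\delta>0$. Its survival-adjusted weights never exceed an explicit constant $B_\delta\approx0.39\,e^{\pi/(4\delta)}$ (for small $\delta$), and no reference can guarantee a smaller constant. With the reference held fixed, the best worst-case efficiency bound has exact order $e^{\pi/(4\delta)}$, compared with $1/\delta$ when nobody leaves before the last visit. Accounting for estimation of the tilted reference costs at most a power of $1/\delta$.
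\end{abstract}

\section{Introduction}

When a trial must wait years for its primary outcome, a marker recorded at routine visits is an attractive substitute, provided that it captures the effect of treatment \citep{prentice}. A common summary is the proportion of the treatment effect explained \citep{freedman}. In its model-free form, one gives the two arms the same distribution of the marker and computes the treatment effect that remains \citep{wangtaylor}. This requires a \emph{reference distribution}. For a single measurement taken on everyone, either arm or the pooled sample will do.

\citet{AP} extended this approach to a marker measured repeatedly while subjects fail or are censored. At each visit, their reference is the distribution of the marker among the subjects of both arms who are still at risk. Their positivity assumption says that, in this group, the marker history never predicts the arm with probability above $1-\delta$. For a fixed number of visits they derive the efficient influence function and efficient estimators. Their weights are products with one factor per visit. If nobody leaves the risk set, the product telescopes and positivity bounds it. If subjects do leave, it does not telescope. The marker can keep separating the arms while unequal survival keeps hiding the separation. This raises the question studied here: is overlap among survivors enough to standardize the arms to \emph{some} common reference, at a cost that does not grow with the number of visits, and what is the smallest such cost?

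Choosing a target population to reduce variance is an idea we take from \citet{crump} and \citet{li}, who treat baseline covariates. For time-varying treatments, \citet{kennedy} and \citet{mcclean} modify the estimand to cope with positivity violations. In off-policy evaluation, \citet{hu} and \citet{mehrabi} control long products of weights through mixing or Markov assumptions, which we do not make. Longitudinal mediation analysis with survival outcomes usually takes one arm as the reference \citep{zheng}. The recent efficiency theory of \citet{deng} assumes a lower bound on the probability of remaining at risk given the mediator, a condition that we do without. Other recent work on longitudinal surrogates concerns longitudinal outcomes \citep{santos} or precision gains for the overall treatment effect \citep{du}. We know of no earlier work that optimizes the reference for a marker observed only among survivors.

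In this paper, we answer the question. The pooled reference has a cost that is bounded in the number of visits exactly when $\delta\ge(\sqrt{17}-1)/8$ (Theorem \ref{thm:pool}). An explicit reweighting of the survivors has bounded cost for every $\delta$ (Theorem \ref{thm:tilt}). Its bound on the weights is the best possible, and the corresponding efficiency bound has order $e^{\pi/(4\delta)}$ (Theorem \ref{thm:lower}). The same exponent applies when the reference is an unknown feature of the population (Theorem \ref{thm:full}). The upper bounds allow covariates, arbitrary marker distributions, and censoring whose cumulative probability is bounded away from one. The lower bounds are worst-case statements, and they already hold in uncensored randomized trials with a binary marker. The proofs use the special-function method for sharp martingale inequalities \citep{burkholder} and are given in the Appendix.

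\section{Definitions and Influence Functions}

\subsection{Setting and definitions}

We follow the notation of \citet{AP}, but write $K$ for their last visit $t_0$, with $K<t$. We observe
\[
O=(X,G,A_1,Y_1,S_1,\dots,A_K,Y_K,S_K,A_{K+1},Y_{K+1},\dots,A_t,Y_t).
\]
Here $X$ holds baseline covariates, $G\in\{0,1\}$ is the arm, $A_k$ indicates being uncensored, $Y_k$ indicates survival, and $S_k$ is the surrogate. Let $I_k=\prod_{j\le k}A_jY_j$. Nothing is recorded after the first zero among the $A_j,Y_j$. Let $H_k=(X,S_1,\dots,S_{\min(k,K)})$, and put
\begin{align*}
e_g&=\Prb(G=g\mid X), &\gamma_{gk}&=\Prb(A_k=1\mid G=g,I_{k-1}=1,H_{k-1}),\\
&&\mu_{gk}&=\Prb(Y_k=1\mid G=g,I_{k-1}A_k=1,H_{k-1}).
\end{align*}
Let $f_{gk}$ be the density of $S_k$ given $G=g$, $I_k=1$ and $H_{k-1}$. The cumulative versions are
\[
\theta_{gk}=\prod_{j\le k}\mu_{gj},\qquad \Gamma_{gk}=\prod_{j\le k}\gamma_{gj},\qquad \rho_{gk}=\theta_{gk}\Gamma_{gk},\qquad \bar f_{gk}=\prod_{j\le k}f_{gj}.
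\]
Given $X$, the sub-densities of at-risk subjects in arm $g$ just before and just after $S_k$ is measured are
\[
p^*_{gk}=e_g\rho_{gk}\bar f_{g,k-1},\qquad p_{gk}=e_g\rho_{gk}\bar f_{gk}.
\]
Write $p_k^*$ and $p_k$ for their sums over $g$. The probabilities of arm 1 in these two groups are $\pi_k^*=p^*_{1k}/p_k^*$ and $\pi_k=p_{1k}/p_k$, with $\pi_0=e_1$. Without a subscript, $\pi=3.14\ldots$. Fix $0<\delta<1/2$ and $0<\gamma\le1$.

\begin{assumption}[Positivity]\label{a:pos}
$\delta\le\pi_k\le1-\delta$ almost surely on $\{I_k=1\}$, for $k=0,\dots,K$.
\end{assumption}

\begin{assumption}[Follow-up]\label{a:cens}
For $g=0,1$, almost surely, $\Gamma_{gt}\ge\gamma$ and $\mu_{gk}>0$ for $k\le K$.
\end{assumption}

Assumption \ref{a:pos} is the positivity assumption of \citet{AP}, with weak inequalities. Assumption \ref{a:cens} is a cumulative form of their censoring positivity, so that censoring alone cannot make the variance grow with $K$. It places no uniform lower bound on survival. Let $\M(\delta,\gamma)$ be the class of laws satisfying both assumptions, with any $K<t$. We work with observed-data functionals; see \citet{AP} for the conditions that give them a causal reading.

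A \emph{reference} is a sequence $q=(q_1,\dots,q_K)$ of conditional densities for $S_k$ given $H_{k-1}$, with $q_k=0$ wherever $f_{0k}=f_{1k}=0$. Put $\bar q_k=\prod_{j\le k}q_j$. Let $\E_q$ denote expectation when $X$ has its own law and $S_1,\dots,S_K$ are drawn from $q$. The overall effect is $\Delta=\E_{f_1}\theta_{1t}-\E_{f_0}\theta_{0t}$. The residual effect and the proportion explained are
\[
\Delta_S=\E_q(\theta_{1t}-\theta_{0t}),\qquad R_S=1-\Delta_S/\Delta .
\]
The functional estimated by \citet{AP} uses the \emph{pooled reference}
\[
q^\circ_k=\pi_k^*f_{1k}+(1-\pi^*_k)f_{0k}=p_k/p_k^*.
\]
Set $a=\delta/(1-\delta)$. Since $\pi_k^*$ is the mean of $\pi_k$ under $q^\circ_k$, it lies in $[\delta,1-\delta]$, and
\begin{equation}\label{bayes}
f_{1k}/q_k^\circ=\pi_k/\pi_k^*\in[a,1/a],\qquad f_{0k}/q_k^\circ=(1-\pi_k)/(1-\pi_k^*)\in[a,1/a].
\end{equation}

A \emph{rule} assigns a reference to each law $P$, using only the law of the data through $S_K$. The pooled reference and the two arm-specific references are rules. For a bounded, mean-zero $\zeta(O)$, let $dP_u=(1+u\zeta)dP$, and let $\|\cdot\|$ be the $L_2(P)$ norm. For a given rule, define
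\[
\sigma(P)=\sup_{\|\zeta\|=1}\ \limsup_{u\downarrow0}\ |\Delta_S(P_u)-\Delta_S(P)|/u .
\]
When $\Delta_S$ is pathwise differentiable, $\sigma^2(P)$ is the variance of its efficient influence function, that is, the nonparametric efficiency bound \citep[Chapter 25]{vdv}. We write $\sigma_0^2(P,q)$ for the same quantity when the reference $q$ is held fixed.

\subsection{Weights and influence functions}

The residual effect is the mean of
\[
Z=(2G-1)\,\frac{I_t\,\bar q_K}{e_G\,\Gamma_{Gt}\,\bar f_{GK}}.
\]
Its second moment is governed by the \emph{survival-adjusted weights}
\[
w_{gk}=\rho_{gk}\,\frac{\bar q_k}{e_g\bar f_{gk}}=\frac{\bar q_k\rho_{gk}^2}{p_{gk}},
\]
which multiply the standardization weight of a history by the probability of staying at risk along it. Indeed,
\begin{equation}\label{second}
\E Z^2=\sum_g\E_q\frac{\bar q_K\,\rho_{gt}}{e_g\bar f_{gK}\Gamma_{gt}^2}\le\gamma^{-2}\,\E_q(w_{0K}+w_{1K}).
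\end{equation}
Let $Q_{gk}=\E_q(\prod_{j>k}\mu_{gj}\mid H_{k-1})$ and $D_k=\E_q(\theta_{1t}-\theta_{0t}\mid H_k)$.

\begin{prop}\label{prop:fixed}
For $P\in\M(\delta,\gamma)$ and a fixed reference with $\E Z^2<\infty$, the efficient influence function of $\Delta_S$ is
\[
\phi_0=D_0-\Delta_S+(2G-1)\sum_{k=1}^t\frac{I_{k-1}A_k\,\bar q_{k-1}}{e_G\Gamma_{Gk}\bar f_{G,k-1}}\,Q_{Gk}(Y_k-\mu_{Gk}),
\]
where products of densities stop at visit $K$. Moreover $\sigma_0^2(P,q)=\|\phi_0\|^2\le\E Z^2$.
\end{prop}

This is the usual influence function for a known stochastic intervention. Appendix \ref{app:if} derives it, together with the extra terms that arise when the reference depends on $P$.

\subsection{A simplified case with no early exits}\label{sec:simple}

Suppose that nobody fails or is censored through visit $K$. Then $\rho_{gK}=1$ and $\bar q^\circ_K=p_K$, so the pooled weights are $1/\pi_K$ and $1/(1-\pi_K)$. They are at most $1/\delta$, and $\sigma_0^2\le2/(\delta\gamma^2)$ for every $K$. A single binary measurement shows that the order $1/\delta$ cannot be improved by any reference (Appendix \ref{app:trials}). Thus the length of the trajectory has no cost in itself. Everything that follows is due to exits between visits.

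\section{Choice of the Reference Distribution}

\subsection{Pooling the survivors}

\begin{theorem}\label{thm:pool}
Use the pooled rule, and let $\delta_c=(\sqrt{17}-1)/8$.
\begin{enumerate}
\item[(i)] If $\delta\ge\delta_c$, then $\sigma^2(P)\le22/\gamma^2$ for every $P\in\M(\delta,\gamma)$.
\item[(ii)] If $\delta<\delta_c$, there is $\lambda>1$ such that, for every $K$, some uncensored randomized trial $P\in\M(\delta,1)$ with a binary surrogate has
\[
\min\{\sigma^2(P),\ \sigma_0^2(P,q^\circ)\}\ge\lambda^{K-1}/8 .
\]
\end{enumerate}
Part (ii) also holds for either arm-specific rule, on the larger range $\delta<2\sqrt3-3\approx0.464$.
\end{theorem}

The proof is in Appendix \ref{app:pool}. The condition in (i) is restrictive: no marker history may predict the arm with probability above about $0.61$. A marker that responds strongly to treatment will violate it.

\subsection{A tilted reference}

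Define
\begin{equation}\label{B}
c=\tfrac12\arccos\frac{\delta}{1-\delta},\qquad \xi_\delta=c\tan2c,\qquad B_\delta=2\cos(c)\,e^{\xi_\delta}.
\end{equation}
Since $\tan 2c=\sqrt{1-2\delta}/\delta$, expansion at $\delta=0$ gives
\[
B_\delta=\{1+O(\delta)\}\,\sqrt2\,e^{-(2+\pi)/4}\,e^{\pi/(4\delta)}.
\]
For real $\xi$, let $x(\xi)$ be $\xi\cot2c$ truncated to $[-c,c]$, and put
\[
b_1(\xi)=\sin\{c+x(\xi)\},\qquad b_0(\xi)=\sin\{c-x(\xi)\}.
\]
Let $\xi_k=\log(\rho_{1k}/\rho_{0k})$, a function of $H_{k-1}$. The \emph{tilted reference} is
\begin{equation}\label{tilt}
q_k^\dagger=\frac{\pi_k^*\,b_1(\xi_k)\,f_{1k}+(1-\pi_k^*)\,b_0(\xi_k)\,f_{0k}}{\pi_k^*\,b_1(\xi_k)+(1-\pi_k^*)\,b_0(\xi_k)}.
\end{equation}
It still pools the survivors, but gives more weight to the arm that has lost fewer subjects along the current history. While $|\xi_k|\ge\xi_\delta$, it follows that arm alone. The other arm can tolerate larger standardization weights because few of its subjects remain to carry them.

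The tilted rule keeps the properties that make $R_S$ interpretable. If $\mu_{1k}=\mu_{0k}$ for all $k$, then $\Delta_S=0$. If $f_{1k}=f_{0k}$ for all $k$, then $\Delta_S=\Delta$. The rule is symmetric in the arms, and $q_k^\dagger$ does not depend on $K$ or $t$. It equals the pooled reference wherever $\xi_k=0$, and in particular in Section \ref{sec:simple}.

\begin{theorem}\label{thm:tilt}
Let $P\in\M(\delta,\gamma)$. Under $q^\dagger$, almost surely, $w_{gk}\le B_\delta$ for $g=0,1$ and all $k\le K$. Moreover,
\[
\sigma_0^2(P,q^\dagger)\le\E Z^2\le(B_\delta+1/\delta)/\gamma^2\le 2B_\delta/\gamma^2 .
\]
\end{theorem}

The proof is in Appendix \ref{app:tilt}.

\subsection{Optimality}

The exponential dependence on $1/\delta$ cannot be avoided, even by an analyst who knows $P$ and may use any reference, whether or not it is a mixture of the two arms.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2)$ and $\epsilon>0$, there are $K$ and an uncensored randomized trial $P\in\M(\delta,1)$ with a binary surrogate such that every reference $q$ satisfies
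\[
\E_q\max_g w_{gK}\ge B_\delta-\epsilon,\qquad \sigma_0^2(P,q)\ge(B_\delta-\epsilon)/4,
\]
and every rule satisfies $\sigma^2(P)\ge(B_\delta-\epsilon)/4$.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Taking suprema over $P\in\M(\delta,\gamma)$, Theorems \ref{thm:tilt} and \ref{thm:lower} give
\begin{equation}\label{minimax}
\sup_P\,\inf_q\,\operatorname*{ess\,sup}\max_g w_{gK}=B_\delta,
\qquad
\frac{B_\delta}4\le\sup_P\,\inf_q\,\sigma_0^2(P,q)\le\frac{B_\delta+1/\delta}{\gamma^2}.
\end{equation}

The lower bounds do not require a small overall effect or low marginal survival. After adding a binary baseline covariate, one can have $\Delta=1/4$ and survival of at least $1/8$ in each arm, at the price of halving the variance bounds. They then carry over to $R_S$ with the same order of growth (Appendix \ref{app:trials}).

\section{Estimation with an Unknown Reference}

If the weights are known, Theorem \ref{thm:tilt} shows that the mean of $n$ independent copies of $Z$ is unbiased with variance at most $2B_\delta/(n\gamma^2)$, whatever the number of visits. In practice $q^\dagger$ is unknown. A change in one early hazard alters the mixing proportions at every later visit, so estimating the reference could bring back a dependence on $K$. The next result shows that it does not. Write $\Delta_S^\dagger(P)$ for the residual effect under the tilted rule.

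\begin{theorem}\label{thm:full}
Let $\delta\le1/3$ and $P\in\M(\delta,\gamma)$. The tilted rule satisfies
\[
\sigma^2(P)\le64\,\delta^{-5}B_\delta/\gamma^2 .
\]
If $|\xi_k|\ne\xi_\delta$ almost surely for all $k\le K$, then $\Delta_S^\dagger$ is pathwise differentiable, with the efficient influence function given in \eqref{eif}.
\end{theorem}

For $\delta>1/3$ one may use the rule for $\delta=1/3$. Together with Theorem \ref{thm:lower}, this gives, for fixed $\gamma$ and $\delta\to0$,
\[
\log\ \inf_{\text{rules}}\ \sup_{P\in\M(\delta,\gamma)}\sigma^2(P)=\frac{\pi}{4\delta}+O\{\log(1/\delta)\}.
\]
The local bound also integrates to a global one. Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\begin{cor}\label{cor}
If $\delta\le1/3$ and $P,P'\in\M(\delta,\gamma)$ are laws on the same sample space, then
\[
|\Delta_S^\dagger(P)-\Delta_S^\dagger(P')|\le8\pi\,\delta^{-5/2}\gamma^{-2}B_\delta^{1/2}\,d_H(P,P').
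\]
For the pooled rule with $\delta<\delta_c$, no such inequality holds with a constant free of $K$.
\end{cor}

Both results are proved in Appendix \ref{app:full}. If a fitted law $\widehat P\in\M(\delta,\gamma)$ has Hellinger error $O_p(r_n)$, the plug-in estimator $\Delta_S^\dagger(\widehat P)$ therefore has error $O_p(r_n)$, however $K$ grows with $n$. The rate $r_n$ itself depends on the model used to fit $P$.

\section{Numerical Example}

Table \ref{tab} evaluates \eqref{B}. Early exits cost little for $\delta\ge0.3$, but the worst case deteriorates quickly below $\delta=0.2$.

\begin{table}[h]
\centering
\caption{Smallest bound on the survival-adjusted weights that can be guaranteed for all numbers of visits.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}\hline
$\delta$ & 0.4 & 0.3 & 0.2 & 0.1 & 0.05\\ \hline
No early exits, $1/\delta$ & 2.5 & 3.33 & 5 & 10 & 20\\
Early exits allowed, $B_\delta$ & 2.92 & 5.55 & 20.3 & $1.02\times10^3$ & $2.6\times10^6$\\ \hline
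\end{tabular}
\end{table}

For a deliberately extreme example, take a 1:1 trial without censoring. At each visit, a binary marker equals the subject's arm with probability $0.8$, independently of the past. Everyone reaches the first visit. A subject survives to the next visit with probability $1/4$ if the marker equals the arm, and with probability one otherwise. The final step, to $t=K+1$, is survived with probability $1/2$.

Here $\pi_k\in\{0.2,0.8\}$ and $\pi_k^*=1/2$ at every visit, so a check of positivity looks the same for all $K$. Yet direct calculation gives $\E_{q^\circ}(w_{0K}+w_{1K})=(25/4)(85/64)^{K-1}$. By Lemma \ref{lem:last} below, $\sigma_0^2(P,q^\circ)$ exceeds $35$ at $K=12$ and $1000$ at $K=24$. By Theorem \ref{thm:tilt}, $\sigma_0^2(P,q^\dagger)<26$ for every $K$.

\section{Discussion}

Under Assumption \ref{a:cens}, overlap among survivors suffices to standardize a longitudinal surrogate at a cost that is free of the number of visits. The reference must respond to the imbalance in survival between the arms, and the worst-case cost is exponential in $1/\delta$.

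Our lower bounds concern asymptotic variances and are driven by rare histories with large $|\xi_k|$. They do not say that pooling performs badly in any particular study. Indeed $p_j^*/p_{j-1}\ge\prod_g\gamma_{gj}\mu_{gj}$, so $\bar q^\circ_k\le p_k/(\rho_{0k}\rho_{1k})$ and the pooled weights satisfy $w_{gk}\le e^{|\xi_k|}/\delta$. This suggests inspecting fitted values of $\xi_k$ alongside those of $\pi_k$.

Tilting changes the estimand, and $\delta$ must be specified in advance. Like the pooled estimand, the tilted one can depend on the allocation ratio and on censoring that differs between arms. We have not treated a data-driven choice of $\delta$ or limit distributions when $K$ grows with $n$. The constant for the weights in \eqref{minimax} is exact. The variance bounds there differ by a constant factor, and we do not claim that the factor $\delta^{-5}$ in Theorem \ref{thm:full} is needed.

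\begin{thebibliography}{99}
\bibitem[Agniel and Parast(2025)]{AP} Agniel, D. and Parast, L. (2025). Robust evaluation of longitudinal surrogate markers with censored data. \emph{J. R. Statist. Soc. B} 87, 891--907. arXiv:2402.16969.
\bibitem[Burkholder(1984)]{burkholder} Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12, 647--702.
\bibitem[Crump et al.(2009)]{crump} Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96, 187--199.
\bibitem[Deng et al.(2026)]{deng} Deng, Y., Gilbert, P., Fong, Y. and Zhang, B. (2026). Causal mediation analysis for a time-to-event endpoint in the presence of competing events. arXiv:2611.13327.
\bibitem[dos Santos and Parast(2026)]{santos} dos Santos, S. V., Jr. and Parast, L. (2026). A causal framework for evaluating jointly longitudinal outcomes and surrogate markers: a state-space approach. arXiv:2604.12882.
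\bibitem[Du et al.(2026)]{du} Du, Z., Kong, W. and Li, W. (2026). Efficient causal survival inference under limited surrogate monitoring. arXiv:2611.00553.
\bibitem[Freedman et al.(1992)]{freedman} Freedman, L. S., Graubard, B. I. and Schatzkin, A. (1992). Statistical validation of intermediate endpoints for chronic diseases. \emph{Statist. Med.} 11, 167--178.
\bibitem[Hu and Wager(2023)]{hu} Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Ann. Statist.} 51, 1561--1585.
\bibitem[Kac(1974)]{kac} Kac, M. (1974). A stochastic model related to the telegrapher's equation. \emph{Rocky Mountain J. Math.} 4, 497--509.
\bibitem[Kennedy(2019)]{kennedy} Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Am. Statist. Assoc.} 114, 645--656.
\bibitem[Li et al.(2018)]{li} Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{J. Am. Statist. Assoc.} 113, 390--400.
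\bibitem[McClean and D\'iaz(2025)]{mcclean} McClean, A. and D\'iaz, I. (2025). Propensity score weighting across counterfactual worlds: longitudinal effects under positivity violations. arXiv:2507.10774.
\bibitem[Mehrabi and Wager(2024)]{mehrabi} Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
\bibitem[Prentice(1989)]{prentice} Prentice, R. L. (1989). Surrogate endpoints in clinical trials: definition and operational criteria. \emph{Statist. Med.} 8, 431--440.
\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wang and Taylor(2002)]{wangtaylor} Wang, Y. and Taylor, J. M. G. (2002). A measure of the proportion of treatment effect explained by a surrogate marker. \emph{Biometrics} 58, 803--812.
\bibitem[Zheng and van der Laan(2017)]{zheng} Zheng, W. and van der Laan, M. J. (2017). Longitudinal mediation analysis with time-varying mediators and exposures, with application to survival outcomes. \emph{J. Causal Inference} 5(2).
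\end{thebibliography}

\appendix
\section*{APPENDIX}

\section{Influence functions}\label{app:if}

Reveal the coordinates of $O$ one at a time. A square-integrable variable is its mean plus a sum of orthogonal martingale increments, one per coordinate. Let $\Pi_0$ keep the increments at $X$ and at the $Y_j$. Let $\Pi$ keep those at the $A_j$ and the $Y_j$. Both are orthogonal projections.

Under $P_u$, the conditional law of a coordinate is multiplied by the ratio of the conditional means of $1+u\zeta$ after and before that coordinate is revealed. Its logarithmic derivative at $u=0$ is therefore the corresponding increment of $\zeta$. There are finitely many factors and $\zeta$ is bounded. With \eqref{bayes}, this justifies each differentiation under the integral below. A dot denotes the right derivative at $u=0$.

\subsection{Proof of Proposition \ref{prop:fixed}}

With $q$ fixed, $\Delta_S$ involves only the law of $X$ and the $\mu_{gj}$. Hence $\dot\Delta_S=\E(Z\,\Pi_0\zeta)=\E(\zeta\,\Pi_0Z)$. We have $\E(Z\mid X)=D_0$, and the conditional mean of $Z$ given the data through $Y_k$ is
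\[
(2G-1)\,\frac{I_{k-1}A_kY_k\,\bar q_{k-1}}{e_G\Gamma_{Gk}\bar f_{G,k-1}}\,Q_{Gk}.
\]
Thus $\Pi_0Z=\phi_0$, and $\|\phi_0\|\le\|Z\|$. \qed

\subsection{References that depend on the law}

Both the pooled and the tilted rule have the form $q_k=\omega_{1k}f_{1k}+\omega_{0k}f_{0k}$, with $\omega_{1k}=1-\omega_{0k}=\omega(\pi_k^*,\xi_k)$. For the pooled rule $\omega(z,\xi)=z$. For the tilted rule $\omega(z,\xi)=zb_1/\{zb_1+(1-z)b_0\}$.

Let $\F_k^*$ and $\F_k$ be generated by the data \emph{other than $G$} through $Y_k$ and through $S_k$, respectively. Put
\[
\pi^*_{gk}=\frac{p^*_{gk}}{p_k^*},\qquad L_k=\frac{I_k\bar q_{k-1}}{p_k^*},\qquad \bar D_{gk}=\int D_kf_{gk}\,ds_k,\qquad d_k=\bar D_{1k}-\bar D_{0k}.
\]
We claim that $\dot\Delta_S=\E(\phi\zeta)$ for
\begin{equation}\label{eif}
\phi=\phi_0+\phi_1+\phi_2+\Pi\phi_3,
\end{equation}
where, with sums over $k\le K$ and derivatives of $\omega$ evaluated at $(\pi_k^*,\xi_k)$,
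\begin{align*}
\phi_1&=\sum_kL_k\frac{\omega_{Gk}}{\pi^*_{Gk}}(D_k-\bar D_{Gk}),\qquad
\phi_2=\sum_kL_kd_k\,\partial_z\omega\,(G-\pi_k^*),\\
\phi_3&=\sum_kL_kd_k\,\frac{\partial_\xi\omega}{\pi_k^*(1-\pi_k^*)}\,(G-\pi_k^*).
\end{align*}

Given $X$, the sub-density of $H_{k-1}$ on $\{I_k=1\}$ is $p_k^*$. The product rule therefore gives
\[
\dot\Delta_S-\E(\phi_0\zeta)=\sum_k\E\Big[L_k\Big\{\sum_g\omega_{gk}\int D_k\dot f_{gk}\,ds_k+d_k\big(\partial_z\omega\,\dot\pi_k^*+\partial_\xi\omega\,\dot\xi_k\big)\Big\}\Big].
\]
On $\{I_k=1\}$,
\[
\int D_k\dot f_{gk}\,ds_k=\E\{(D_k-\bar D_{gk})\zeta\mid\F_k^*,G=g\},\qquad
\dot\pi_k^*=\E\{(G-\pi_k^*)\zeta\mid\F_k^*\}.
\]
These give $\phi_1$ and $\phi_2$. The derivative of $\log\rho_{gk}$ is the sum of the increments of $\zeta$ at $A_j,Y_j$ for $j\le k$, which equals $\E(\Pi\zeta\mid\F_k^*,G=g)$. Hence
\[
\dot\xi_k=\frac{\E\{(G-\pi_k^*)\,\Pi\zeta\mid\F_k^*\}}{\pi_k^*(1-\pi_k^*)},
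\]
and the last term is $\E(\phi_3\,\Pi\zeta)=\E(\zeta\,\Pi\phi_3)$. This proves the claim where $\omega$ is differentiable. Each term of \eqref{eif} has mean zero.

The tilted $\omega$ is locally Lipschitz, with kinks only at $|\xi|=\xi_\delta$. At a kink the formula holds with the one-sided derivative $\partial_\xi\omega$ selected by the sign of $\dot\xi_k$, which is a function of $H_{k-1}$. Our bounds below hold for every such selection.

\section{A family of randomized trials}\label{app:trials}

The trials used for the lower bounds have no covariates or censoring, $e_g=1/2$, a surrogate in $\{0,1\}$, and $t=K+1$. We take $\mu_{g1}=1$, $\Prb(S_1=g\mid G=g)=1-\delta$ and $\mu_{gt}=1/2$.

Fix $\kappa\in(0,1)$ and let $m=1-(1-a^2)\kappa$, so that $a^2<m<1$. Each step $k=2,\dots,K$ is idle or active. In an \emph{idle} step everyone survives and $S_k=S_{k-1}$. An \emph{active} step from $S_{k-1}=s$ is as follows.
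\begin{itemize}
\item In arm $s$, a subject survives with probability $m$ and then switches state with probability $a^2\kappa/m$.
\item In arm $1-s$, a subject survives with probability one and switches state with probability $\kappa$.
\end{itemize}
Suppose that the masses of arms $(s,1-s)$ before an active step are $(1,a)$, up to a common factor. Afterwards they are $(1-\kappa)(1,a)$ if the state is unchanged, and $a\kappa\,(a,1)$ if it has switched. By induction, $\pi_k=1-\delta$ when $S_k=1$ and $\pi_k=\delta$ when $S_k=0$. So the trial lies in $\M(\delta,1)$. An active step multiplies $p_{k-1}$ by $1-\kappa$ or $a\kappa$, according to whether the state stays or switches.

\begin{lemma}\label{lem:last}
In these trials, $\sigma_0^2(P,q)\ge\frac14\E_q(w_{0K}+w_{1K})$ for every reference $q$. The same bound holds for $\sigma^2(P)$ under any rule that assigns $q$ to $P$.
\end{lemma}

\begin{proof}
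Let $\zeta=2(2G-1)I_K(\bar q_K/\bar f_{GK})(Y_t-\frac12)$, the last term of $\phi_0$. Along $P_u$ only the $\mu_{gt}$ change, so a rule keeps the same reference. Hence $\dot\Delta_S=\E(\phi_0\zeta)=\|\zeta\|^2=\frac14\E_q(w_{0K}+w_{1K})$. Dividing by $\|\zeta\|$ and squaring gives the result.
\end{proof}

Let $\ell=\min_g p_{gK}/\theta_{gK}^2$, so that $\max_gw_{gK}=\bar q_K/\ell$. With sums over surrogate paths of positive probability, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
\E_q\max_gw_{gK}=\sum\bar q_K^2/\ell\ \ge\ \Big(\sum\ell\Big)^{-1}\qquad\text{for every }q.
\end{equation}
For $K=1$ we have $\sum\ell=\delta$, which proves the lower bound stated in Section \ref{sec:simple}.

To obtain a nonzero overall effect, let $X$ be a fair coin and run the trial when $X=1$. When $X=0$, let the surrogate be constant, let nobody fail before $t$, and set $\mu_{1t}=3/4$ and $\mu_{0t}=1/4$. The trials below are symmetric under relabelling both arms and states, so $\Delta=1/4$, and each arm has survival at least $1/8$. Using the score $X\zeta$ in Lemma \ref{lem:last} halves the bound. Along this score, normalized to norm one, $|\dot\Delta|\le1$. Since $|\Delta_S|\le1$, it follows that $|\dot R_S|\ge4(|\dot\Delta_S|-4)$.

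\section{Proof of Theorem \ref{thm:pool}}\label{app:pool}

\subsection{The upper bound}

The classes are nested, so we may take $\delta=\delta_c$. Then $4\delta^2+\delta-1=0$ and $\delta>1/3$. On $[\delta,1-\delta]$, the function $h(z)=z(2\delta-z)$ is positive and nonincreasing. Let $o(z)=z/(1-z)$. The logarithmic derivative of $o(z)h(z)$ is
\[
\frac2z-\frac{1-2\delta}{(2\delta-z)(1-z)}.
\]
It decreases in $z$, and at $z=1-\delta$ it equals $(4\delta^2+\delta-1)/\{\delta(1-\delta)(3\delta-1)\}=0$. So $oh$ is nondecreasing on the interval.

Fix $k$ and put $m_g=\gamma_{gk}\mu_{gk}\in(0,1]$, so that $o(\pi_k^*)=o(\pi_{k-1})m_1/m_0$. We claim that
\[
m_1h(\pi_k^*)\le h(\pi_{k-1}).
\]
If $\pi_k^*\ge\pi_{k-1}$, this holds because $h$ is nonincreasing. Otherwise it follows from $m_1\le o(\pi_k^*)/o(\pi_{k-1})$ and the monotonicity of $oh$.

By \eqref{bayes}, $w_{1k}=w_{1,k-1}m_1\pi_k^*/\pi_k$. Therefore
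\[
\E_{q^\circ}\{w_{1k}h(\pi_k)\mid H_{k-1}\}=w_{1,k-1}m_1h(\pi_k^*)\le w_{1,k-1}h(\pi_{k-1}).
\]
This supermartingale starts at $2\delta-e_1$, and $h\ge h(1-\delta)$. Adding the symmetric bound for arm 0 gives
\begin{equation}\label{poolw}
\E_{q^\circ}(w_{0K}+w_{1K})\le\frac{4\delta-1}{(1-\delta)(3\delta-1)}<5.4 .
\end{equation}

For the pooled rule, $\phi_3=0$ and
\[
\phi_1+\phi_2=\sum_kL_k\{D_k-\E_{q^\circ}(D_k\mid H_{k-1})\}.
\]
Also $\E(Z\mid\F_k)=I_k\bar q^\circ_kD_k/p_k=L_kD_k$. The summands are thus the orthogonal increments $\E(Z\mid\F_k)-\E(Z\mid\F_k^*)$, so $\|\phi_1+\phi_2\|\le\|Z\|$. By Proposition \ref{prop:fixed}, \eqref{second} and \eqref{poolw}, $\sigma^2\le4\E Z^2\le22/\gamma^2$.

\subsection{The lower bounds}

Use the trial of Appendix \ref{app:trials} with every step active. Let $\bar m=1-(1-a)\kappa$, so that $\bar q_K^\circ=p_K/\bar m^{K-1}$. Index rows and columns by the states $0,1$, and define
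\[
\mathsf A=\begin{pmatrix}1-\kappa&a\kappa\\a\kappa&1-\kappa\end{pmatrix},\qquad
\mathsf T=\bar m^{-2}\operatorname{diag}(1,m^2)\,\mathsf A .
\]
Let $\lambda$ be the spectral radius of the positive matrix $\mathsf T$. Since $p_{1K}\le p_K$,
\[
\E_{q^\circ}w_{1K}\ge\bar m^{-2(K-1)}\sum p_K\theta_{1K}^2=\tfrac12\mathbf 1^\top\mathsf T^{K-1}\mathbf 1\ge\tfrac12\lambda^{K-1}.
\]
As $\kappa\to0$,
\[
\frac{\mathsf T-\mathrm{Id}}\kappa\longrightarrow\begin{pmatrix}1-2a&a\\a&2a^2-2a-1\end{pmatrix}.
\]
The limit has determinant $(1-a)(4a^2-a-1)$. This is negative when $a<(1+\sqrt{17})/8$, which is equivalent to $\delta<\delta_c$. In that case $\mathsf T-\mathrm{Id}$ has a positive eigenvalue for small $\kappa$, so $\lambda>1$. Lemma \ref{lem:last} gives (ii).

For $q=f_0$ we have $\bar q_K=2p_{0K}/\theta_{0K}$. Averaging over paths,
\[
\E_qw_{1K}=4\sum\frac{p_{0K}^2\theta_{1K}^2}{p_{1K}\theta_{0K}^2}=2\,\mathbf 1^\top\mathsf T_0^{K-1}\mathsf v,\qquad
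\mathsf T_0=\operatorname{diag}(m^{-2},m^2)\,\mathsf A,
\]
where $\mathsf v=((1-\delta)^2/\delta,\ \delta^2/(1-\delta))^\top$. Now
\[
\frac{\mathsf T_0-\mathrm{Id}}\kappa\longrightarrow\begin{pmatrix}1-2a^2&a\\a&2a^2-3\end{pmatrix},
\]
with determinant $-(1-a^2)(3-4a^2)$. This is negative for $\delta<2\sqrt3-3$, so for small $\kappa$ the spectral radius $\lambda$ of $\mathsf T_0$ exceeds one. The first diagonal entry of the limit is the larger. Hence, for small $\kappa$, the left Perron vector of $\mathsf T_0$ can be written $(1,y)$ with $0<y\le1$. It follows that
\[
\E_qw_{1K}\ge2\lambda^{K-1}(1,y)\mathsf v\ge\lambda^{K-1}.
\]
Lemma \ref{lem:last} applies again. The case $q=f_1$ is symmetric. \qed

\section{Proof of Theorem \ref{thm:tilt}}\label{app:tilt}

For positive arguments $p_0,p_1,\rho_0,\rho_1$, indexed here by arm, put $\xi=\log(\rho_1/\rho_0)$ and
\[
U=\frac{p_1b_1(\xi)+p_0b_0(\xi)}{\rho_0\rho_1\sin c}\,\exp\{-(|\xi|-\xi_\delta)_+\}.
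\]
This function is continuous, and linear in $(p_0,p_1)$. It satisfies
\begin{equation}\label{outer}
U=B_\delta\,p_1/\rho_1^2\quad(\xi\ge\xi_\delta),\qquad U=B_\delta\,p_0/\rho_0^2\quad(\xi\le-\xi_\delta).
\end{equation}
We will use $a=\cos2c$ and, with $x=x(\xi)$,
\begin{equation}\label{bsum}
b_0+b_1=2\sin c\cos x\ge\sin2c .
\end{equation}
Let $U_k$ be the value of $U$ at $(p_{0k},p_{1k},\rho_{0k},\rho_{1k})$. Let $U_k^*$ be its value with $p^*_{gk}$ in place of $p_{gk}$. Then $U_0=1$, and \eqref{tilt} says exactly that
\begin{equation}\label{ratio}
q_k^\dagger=U_k/U_k^* .
\end{equation}

\begin{lemma}\label{lem:mono}
For $P\in\M(\delta,\gamma)$ and $k\le K$, we have $U_k^*\ge U_{k-1}$.
\end{lemma}

\begin{proof}
Say that arm $g$ is \emph{thinned} by $u$ if $p_g$ and $\rho_g$ are both multiplied by $e^{-u}$. Suppose $|\xi|<\xi_\delta$ and put $\nu=\cot2c$. When arm 1 is thinned by a small $u$, $U$ is proportional to
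\[
p_1\sin(c+x-\nu u)+p_0e^u\sin(c-x+\nu u).
\]
Since $\sin(c-x)+\nu\cos(c-x)=\cos(c+x)/\sin2c$, the derivative at $u=0$ satisfies
\begin{equation}\label{deriv}
\frac{d\log U}{du}=\frac{(p_0-ap_1)\cos(c+x)}{(p_1b_1+p_0b_0)\sin2c}.
\end{equation}
For arm 0 the numerator is $(p_1-ap_0)\cos(c-x)$, by symmetry. Both are nonnegative when $a\le p_0/p_1\le1/a$. When $|\xi|\ge\xi_\delta$, the expressions in \eqref{outer} are also nondecreasing under thinning of either arm.

To pass from $U_{k-1}$ to $U_k^*$, thin both arms simultaneously for one unit of time, at rates $-\log(\gamma_{gk}\mu_{gk})\ge0$. The ratio $p_0/p_1$ moves monotonically between two values in $[a,1/a]$, so it stays in that interval. As $\xi$ is affine in time, the path has at most three pieces of the kinds just considered. The function $U$ is continuous and nondecreasing on each.
\end{proof}

By \eqref{ratio} and Lemma \ref{lem:mono},
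\begin{equation}\label{dom}
\bar q_k^\dagger\le U_k,\qquad \bar q_{k-1}^\dagger\le U_k^* .
\end{equation}
Next, $a\sin(c+x)+\sin(c-x)=\sin2c\cos(c+x)$. So whenever $p_0\le p_1/a$,
\[
\frac{U\rho_1^2}{p_1}\le\chi(\xi):=\frac{\tan2c}{\sin c}\,\cos(c+x)\,\exp\{\xi-(|\xi|-\xi_\delta)_+\}.
\]
The logarithmic derivative of $\chi$ is $2$ for $\xi<-\xi_\delta$ and $0$ for $\xi>\xi_\delta$. In between it is $1-\cot2c\,\tan(c+x)\ge0$. Thus $\chi$ is nondecreasing, with
\[
\chi(0)=(1+a)/a=1/\delta,\qquad \sup\chi=\chi(\xi_\delta)=B_\delta .
\]
In particular $1/\delta\le B_\delta$. By \eqref{dom} and symmetry, $w_{1k}\le\chi(\xi_k)$ and $w_{0k}\le\chi(-\xi_k)$. Both weights are at most $B_\delta$, and one of them is at most $1/\delta$. The theorem follows from \eqref{second} and Proposition \ref{prop:fixed}. \qed

\medskip
The second inequality in \eqref{dom} gives, in the same way,
\begin{equation}\label{star}
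\bar q^\dagger_{k-1}\,\rho_{gk}^2/p^*_{gk}\le B_\delta .
\end{equation}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For a large integer $N$, set $\eta=\xi_\delta/N$ and $K=\lceil N^{3/2}\rceil$. Use the trial of Appendix \ref{app:trials} with $m=e^{-\eta}$, that is, $\kappa=(1-e^{-\eta})/(1-a^2)$. Make step $k$ active if $|\xi_{k-1}|<\xi_\delta$ and idle otherwise.

Then $\xi_k$ starts at zero. It moves by $+\eta$ from state 0 and by $-\eta$ from state 1, and it stops on reaching $\pm\xi_\delta$. This is a stopped, discrete telegraph process \citep{kac}. Below, $C$ depends only on $\delta$.

First we show that Lemma \ref{lem:mono} is nearly an equality. An active step from state 1 thins arm 1 by $\eta$, starting from $p_0=ap_1$ in the notation of \eqref{deriv}. During this step $p_0-ap_1\le\eta p_0$. By \eqref{bsum}, $p_1b_1+p_0b_0\ge ap_0\sin2c$. Integrating \eqref{deriv} gives $U_k^*\le e^{C\eta^2}U_{k-1}$. State 0 is symmetric, and idle steps leave $U$ unchanged. By \eqref{ratio},
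\begin{equation}\label{near}
U_K\le e^{CK\eta^2}\,\bar q_K^\dagger,\qquad\text{and }K\eta^2\to0 .
\end{equation}

Second, the process stops with high probability under $q^\dagger$. Each $q_k^\dagger$ is a mixture of $f_{0k}$ and $f_{1k}$, so it switches state with probability at most $\kappa$. Given any past, a block of $2N$ steps has no switch with probability at least $(1-\kappa)^{2N}$. This tends to $\exp\{-2\xi_\delta/(1-a^2)\}>0$. By the end of such a block the process has stopped. The number of disjoint blocks tends to infinity, so $\Prb_{q^\dagger}(|\xi_K|<\xi_\delta)\to0$.

Finally, on paths with $|\xi_K|=\xi_\delta$, \eqref{outer} gives $\ell\le U_K/B_\delta$. On the other paths, \eqref{bsum} and $\sin 2c\ge\sin c$ give
\[
\ell\le\frac{\sqrt{p_{0K}p_{1K}}}{\theta_{0K}\theta_{1K}}\le\frac{\min_gp_{gK}}{\sqrt a\,\theta_{0K}\theta_{1K}}\le\frac{U_K}{\sqrt a}.
\]
With \eqref{near},
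\[
\sum\ell\le e^{CK\eta^2}\big\{B_\delta^{-1}+a^{-1/2}\,\Prb_{q^\dagger}(|\xi_K|<\xi_\delta)\big\}\longrightarrow B_\delta^{-1}.
\]
For large $N$, \eqref{cs} and Lemma \ref{lem:last} give all three assertions. \qed

\section{Proofs of Theorem \ref{thm:full} and Corollary \ref{cor}}\label{app:full}

Throughout, $q=q^\dagger$. Let $v_k$ be the variance of $D_k$ when $S_k$ is drawn from $q_k^\circ$ given $H_{k-1}$. Put $\Sigma=\sum_k\E(L_k^2v_k)$.

\begin{lemma}\label{lem:sigma}
$\Sigma\le4B_\delta/(\delta\gamma^2)$.
\end{lemma}

\begin{proof}
By \eqref{bayes}, $q_k\ge aq_k^\circ$, so $v_k\le a^{-1}\var_q(D_k\mid H_{k-1})$. We have
\[
D_k=\sum_g(2g-1)\theta_{gk}\mu_{g,k+1}Q_{g,k+1},\qquad Q_{gk}=\E_q(\mu_{g,k+1}Q_{g,k+1}\mid H_{k-1}).
\]
Therefore
\[
v_k\le\frac2a\sum_g\theta_{gk}^2\big\{\E_q(Q_{g,k+1}^2\mid H_{k-1})-Q_{gk}^2\big\},
\]
and each expression in braces is nonnegative. Now $\E(L_k^2v_k)=\E_q(\bar q_{k-1}v_k/p_k^*)$, and \eqref{star} gives $\bar q_{k-1}\theta_{gk}^2/p_k^*\le B_\delta/\gamma^2$. For each $g$, the remaining sum $\sum_k\E_q(Q_{g,k+1}^2-Q_{gk}^2)$ telescopes to at most one. The result follows since $a\ge\delta$.
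\end{proof}

The terms of $\phi_2$ and $\phi_3$ are not orthogonal. The next lemma controls them using the fact that the total information revealed about $G$ is bounded.

\begin{lemma}\label{lem:doob}
Let $\alpha_k$ be $\F_k^*$-measurable with $|\alpha_k|\le\alpha$, and let $\psi=\sum_k\alpha_kL_kd_k(G-\pi_k^*)$. Then $\|\psi\|\le\alpha\,\Sigma^{1/2}/\{\delta(1-\delta)\}$.
\end{lemma}

\begin{proof}
Let $\beta_k^2=\var\{\E(G\mid\F_k)\mid\F_k^*\}$. By \eqref{bayes},
\[
f_{1k}-f_{0k}=q_k^\circ\,\frac{\pi_k-\pi_k^*}{\pi_k^*(1-\pi_k^*)},
\qquad\text{so}\qquad
|d_k|\le\frac{v_k^{1/2}\beta_k}{\delta(1-\delta)}\quad\text{on }\{I_k=1\}.
\]
For $\zeta\in L_2(P)$, put $\Lambda_k=\max_{j\le k}\E(|\zeta|\mid\F_j^*)$ and $\Lambda_0=0$. Conditioning on $\F_k^*$ and applying Cauchy--Schwarz gives
\[
|\E(\psi\zeta)|\le\frac{\alpha\,\Sigma^{1/2}}{\delta(1-\delta)}\Big\{\sum_k\E(\beta_k^2\Lambda_k^2)\Big\}^{1/2}.
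\]
By orthogonality of martingale increments, $\E(\sum_{j\ge k}\beta_j^2\mid\F_k^*)\le\var(G\mid\F_k^*)\le1/4$. Summation by parts and Doob's $L_2$ maximal inequality yield
\[
\sum_k\E(\beta_k^2\Lambda_k^2)=\sum_k\E\Big\{(\Lambda_k^2-\Lambda_{k-1}^2)\sum_{j\ge k}\beta_j^2\Big\}\le\tfrac14\E\Lambda_K^2\le\|\zeta\|^2 .
\]
Taking the supremum over $\|\zeta\|=1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:full}]
The terms of $\phi_1$ are martingale differences in the filtration that includes $G$. On $\{I_k=1\}$ we have $\E\{(D_k-\bar D_{Gk})^2\mid\F_k^*\}\le v_k$. Hence $\|\phi_1\|\le\Sigma^{1/2}/\delta$.

Let $\delta\le1/3$, so that $a\le1/2$ and $a\le3\delta/2$. For $z\in[\delta,1-\delta]$,
\[
|\partial_z\omega|=\frac{\omega(1-\omega)}{z(1-z)}\le\frac3{8\delta},\qquad
\frac{|\partial_\xi\omega|}{z(1-z)}\le\frac{a}{\{zb_1+(1-z)b_0\}^2}\le\frac{a}{\delta^2(1-a^2)}\le\frac2\delta .
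\]
Here we used \eqref{bsum} and the identity $b_1'b_0-b_1b_0'=\cos2c$ for $|\xi|<\xi_\delta$. The derivative in $\xi$ vanishes for $|\xi|>\xi_\delta$. Lemma \ref{lem:doob} now gives
\[
\|\phi_2\|\le\tfrac9{16}\,\delta^{-2}\Sigma^{1/2},\qquad \|\Pi\phi_3\|\le\|\phi_3\|\le3\,\delta^{-2}\Sigma^{1/2}.
\]
By Theorem \ref{thm:tilt}, $\|\phi_0\|\le(2B_\delta)^{1/2}/\gamma$. With Lemma \ref{lem:sigma},
\[
\|\phi\|\le\Big\{\sqrt2\,\delta^{5/2}+2\Big(\delta+\frac9{16}+3\Big)\Big\}\frac{B_\delta^{1/2}}{\delta^{5/2}\gamma}\le\frac{8B_\delta^{1/2}}{\delta^{5/2}\gamma}.
\]
This holds for every selection of one-sided derivatives, so it bounds $\sigma(P)$. If the kinks have probability zero, $\phi$ does not depend on $\zeta$ and is the efficient influence function.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $P^u=(1-u)P+uP'$, and let $r$, $r'$ and $r^u$ be densities of $P$, $P'$ and $P^u$. Assumption \ref{a:pos} consists of linear inequalities between measures, so it holds for $P^u$.

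For each law, set $\gamma_{gk}=1$ at histories of zero density. Each censoring factor of $P^u$ is a convex combination of the factors of $P$ and $P'$, and hence is at least their product. The $\mu_{gk}$ with $k\le K$ remain positive. Thus $P^u\in\M(\delta,\gamma^2)$.

For $0<u<1$, the score $\zeta_u=(r'-r)/r^u$ is bounded. By Cauchy--Schwarz, $(\sqrt r+\sqrt{r'})^2\le r^u/\{u(1-u)\}$, so
\[
\int\zeta_u^2\,dP^u\le\frac{d_H^2(P,P')}{u(1-u)} .
\]
The map $u\mapsto\Delta_S^\dagger(P^u)$ is locally Lipschitz on $(0,1)$. By Theorem \ref{thm:full}, its right derivative is at most
\[
8\,\delta^{-5/2}\gamma^{-2}B_\delta^{1/2}\,d_H(P,P')\,\{u(1-u)\}^{-1/2}
\]
in absolute value.

The map is also continuous at the endpoints. As $u\to0$, all conditional factors converge at histories of positive $P$-density, and these histories carry the whole reference law under $P$. By Scheff\'e's lemma the reference laws of $H_K$ converge in total variation, and the integrands $\theta_{gt}$ converge boundedly. The same holds as $u\to1$. The inequality now follows from $\int_0^1\{u(1-u)\}^{-1/2}du=\pi$.

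For the pooled rule, the path $P_u$ in Lemma \ref{lem:last} stays in $\M(\delta,1)$ and has $d_H(P,P_u)\sim u\|\zeta\|/2$. Along it, $\Delta_S$ changes by $u\|\zeta\|^2$. Any Lipschitz constant is therefore at least $2\|\zeta\|$, which is unbounded in $K$ by Appendix \ref{app:pool}.
\end{proof}

\end{document}
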